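# Smoothing Functions for Symmetric-Cone Complementarity Problems with the Fewest Square Roots

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fukushima, Luo and Tseng gave smoothing functions for second-order-cone complementarity problems that are evaluated with two square roots per cone and have invertible Newton matrices on monotone problems. We determine how far such formulas can be shortened and extended. A formula here is a finite program in exact real arithmetic, with real roots and sign tests, that is the same for all values of the smoothing parameter. For a symmetric cone of rank $r$, every formula for a smoothing function needs at least $r$ even roots and sign tests in total, so their count is optimal. If the limiting function must be the natural residual or the Fischer-Burmeister function, then a formula exists only for products of second-order cones. Nevertheless, for every symmetric cone, including the semidefinite cone, we construct a smoothing function that uses exactly $r$ square roots, no tests, and polynomially many arithmetic operations. It is analytic and globally Lipschitz continuous, and its Newton direction exists and is unique under the same rank and monotonicity assumptions as for second-order cones.

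## 1 Introduction

A *symmetric cone* is the set $\mathcal K=\{x\cdot x\mid x\in V\}$ of squares in a Euclidean Jordan algebra $V$. We denote the dimension of $V$ by $n$ and its rank by $r$. The half-line has rank 1, the second-order cone (SOC) $\{(x_1,x_2)\in\Re\times\Re^{n-1}\mid \|x_2\|\le x_1\}$ has rank 2 for $n\ge2$, and the cone of $r\times r$ positive semidefinite matrices has rank $r$. Ranks add under direct products, and we count the half-line as an SOC. The associated complementarity problem asks for $x,y\in V$ and $\zeta\in\Re^\ell$ with

$$\langle x,y\rangle=0,\quad x\in\mathcal K,\quad y\in\mathcal K,\quad F(x,y,\zeta)=0, \tag{1.1}$$

where $F:V\times V\times\Re^\ell\to V\times\Re^\ell$ is continuously differentiable. A *smoothing function* is a family of continuously differentiable maps $\phi_\mu:V\times V\to V$, $\mu>0$, that has a pointwise limit $\phi_0$ as $\mu\to0^+$ satisfying

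$$\phi_0(x,y)=0\quad\Longleftrightarrow\quad \langle x,y\rangle=0,\quad x\in\mathcal K,\quad y\in\mathcal K. \tag{1.2}$$

Non-interior continuation methods apply Newton's method, for decreasing values of $\mu$, to

$$\phi_\mu(x,y)=0,\qquad F(x,y,\zeta)=0. \tag{1.3}$$

Fukushima, Luo and Tseng [8] developed this approach for products of SOCs. Up to scaling, their functions include

$$\chi_\mu(x,y)=x+y-\big((x-y)^2+\mu^2e\big)^{1/2},\qquad \psi_\mu(x,y)=x+y-\big(x^2+y^2+\mu^2e\big)^{1/2},$$

where $e$ is the identity of $V$. The first is the Chen-Harker-Kanzow-Smale function. Its limit $\chi_0$ is twice the natural residual $x-[x-y]_+$, which is the common limit of the Chen-Mangasarian class. The limit $\psi_0$ is the Fischer-Burmeister function. It is shown in [8] that these functions are Lipschitz continuous in $\mu$, and that the Jacobian of (1.3) is invertible under rank and monotonicity assumptions on $F$. They also have closed forms, because the square root of an interior point $(a_1,a_2)$ of an SOC is

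$$\Big(\sigma,\frac{a_2}{2\sigma}\Big),\qquad \sigma=\sqrt{\Big(a_1+\sqrt{a_1^2-\|a_2\|^2}\Big)\Big/2}. \tag{1.4}$$

Thus they are evaluated with exactly $r$ scalar square roots.

The differential theory is also available for semidefinite and general symmetric cones [4, 13], and a polynomial iteration bound was obtained recently in [5]. In these settings the closed form (1.4) is replaced by a spectral factorization. Polynomial and rational approximations can avoid the factorization at a fixed accuracy [11, 15]. However, a fixed rational function cannot satisfy (1.2), since it vanishes on $V\times\{0\}$ if it vanishes on $\mathcal K\times\{0\}$. We know of no earlier closed-form smoothing function with invertible Newton matrices for an irreducible cone of rank three or more.

In this paper, we ask whether the formulas of [8] can be shortened, and whether they have counterparts beyond SOCs. A *formula* is a finite computation tree whose inputs are $\mu$ and the coordinates of $x,y$. It may use real constants, the four arithmetic operations, real roots of any order (nonnegative when the order is even), and *tests*, which branch on the sign of a computed number. It must be executable for all $x,y\in V$ and $\mu>0$. Transcendental functions are excluded. We prove the following.

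1. Every formula for a smoothing function performs, on some input, at least $r$ even roots and tests in total (Proposition 3.1).
2. A smoothing function with limit $\chi_0$ or $\psi_0$ can be given by a formula if and only if $\mathcal K$ is a product of SOCs (Proposition 3.2).
3. For every $\mathcal K$ and every $\eta\in(0,1)$, there is an analytic, globally Lipschitz continuous smoothing function with $\|\phi_0-\chi_0\|\le\eta\|\chi_0\|$ whose formula has exactly $r$ square roots, no other roots and no tests. The number of arithmetic operations is polynomial in $n+\log(1/\eta)$, and the Jacobian of (1.3) is invertible under the assumptions of [8] (Propositions 4.1, 5.1 and 6.2).

The main difficulty is the invertibility in the third statement. For $\chi_\mu$ it rests on a strict inequality whose margin tends to zero with $\mu$, so a uniformly small error in the Jacobian can destroy it. We use a recursion with $r$ square roots to start a rational iteration, and we bound the derivative of the error in a norm adapted to this margin. All counts refer to exact arithmetic. We do not claim that the formula is faster in floating point than a spectral factorization.

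Several ingredients have precedents. The lower bound is a version of Rabin's theorem on deciding simultaneous nonnegativity [16, 14] that allows for roots and for the limit in $\mu$. Its proof uses the sign changes underlying the fans of real algebraic geometry [1, 2]. A related lower bound on square roots in separating functions is due to Stengle [17]. The second statement is an application of the casus irreducibilis [10]. The rational iteration is Newton's method for the square root [9], and its monotone behavior goes back to Kleinman [12]. Tying the smoothing parameter to the residual is a familiar device in algorithms [3]; here it is built into the function.

Throughout, $\langle a,b\rangle=\operatorname{tr}(a\cdot b)$, $\|\cdot\|$ is the associated norm, and $[\cdot]_+$ is the projection onto $\mathcal K$. We write $a\succeq b$ if $a-b\in\mathcal K$, and $a\succ b$ if $a-b\in\operatorname{int}\mathcal K$. Coordinates refer to a fixed orthonormal basis. A prime on a mapping denotes its Fréchet derivative, and $dG$ is the derivative of $G$ at the point and in the direction under consideration.

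## 2 Jordan Algebra Associated with a Symmetric Cone

We recall some facts from [7, Chaps. II–V]. The cone $\mathcal K$ is self-dual, and the map $L_a:b\mapsto a\cdot b$ is self-adjoint. Each $a\in V$ has a spectral factorization $a=\sum_{i=1}^r a_if_i$, where the *Jordan frame* $f_1,\dots,f_r$ consists of orthonormal idempotents with sum $e$. The elements $|a|$, $a^{1/2}$, $a^{-1}$ are defined through the spectral values $a_i$. We put $\|a\|_\infty=\max_i|a_i|$.

The frame gives the orthogonal *Peirce decomposition* $V=\bigoplus_{i\le j}V_{ij}$, with $V_{ii}=\Re f_i$. Writing $V_{ji}=V_{ij}$, we have

$$V_{ij}\cdot V_{ij}\subseteq V_{ii}+V_{jj},\qquad V_{ij}\cdot V_{jk}\subseteq V_{ik}\ \ (i\ne k),\qquad V_{ij}\cdot V_{kl}=\{0\}\ \ (\{i,j\}\cap\{k,l\}=\emptyset). \tag{2.1}$$

On $V_{ij}$, the map $L_a$ is multiplication by $(a_i+a_j)/2$, and $P_a=2L_a^2-L_{a^2}$ is multiplication by $a_ia_j$. We have $P_a\mathcal K\subseteq\mathcal K$. The derivative of $a\mapsto a^{-1}$ is $-P_{a^{-1}}$, so inversion reverses the order on $\operatorname{int}\mathcal K$. Each commutator $[L_a,L_b]$ is a derivation, and hence generates a one-parameter group of automorphisms of $V$.

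**Property 2.1** *For any $a,b\in V$, the following hold.*

1. *$\|a\cdot b\|\le\|a\|_\infty\|b\|$ and $\|a\cdot b\|^2\le\langle a^2,b^2\rangle$. If $a\succeq0$, then $\langle a^2,b^2\rangle\le2\|a\cdot b\|^2$.*
2. *If $a\succ0$, then $L_a$ is positive definite and $L_a^{-1}\mathcal K\subseteq\mathcal K$. If also $-a\preceq b\preceq a$, then $\|L_a^{-1}b\|_\infty\le1$.*
3. *If $a\succ0$ and $0\preceq b\preceq a$, then $\operatorname{tr}(L_a^{-1}b^2)\le\operatorname{tr}b$.*

The first part follows by comparing $L_a^2$ and $L_{a^2}$ on each $V_{ij}$. The second follows from $L_a^{-1}=\int_0^\infty P_{\exp(-\xi a/2)}\,d\xi$ and $L_a^{-1}a=e$. For the third, note that $\operatorname{tr}(L_a^{-1}b^2)=\langle a^{-1},b^2\rangle$, and let $\xi\to0^+$ in

$$\langle(a+\xi e)^{-1},b^2\rangle\le\langle(b+\xi e)^{-1},b^2\rangle\le\operatorname{tr}b.$$

Finally, by the classification of simple algebras, either $\mathcal K$ is a product of SOCs, or $V$ has a simple factor consisting of Hermitian matrices of order at least 3. In the latter case, $V$ contains the real symmetric $3\times3$ matrices as a subalgebra.

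## 3 Lower Bounds for Smoothing Functions

To handle the limit in $\mu$, we execute a formula with $\mu$ infinitesimal. For an ordered abelian group $\Gamma$, let $\Re((\Gamma))$ be the field of formal series $\sum_\gamma a_\gamma T^\gamma$ with well-ordered support. A series is positive if its leading coefficient, the one with the least exponent, is positive. This field is real closed when $\Gamma$ is divisible [6]. If $a=\alpha T^\gamma(1+b)$ and all exponents of $b$ are positive, then the real $p$th root of $a$, when it exists, is

$$a^{1/p}=\alpha^{1/p}\,T^{\gamma/p}\sum_{j\ge0}\binom{1/p}{j}b^j. \tag{3.1}$$

We also use the transfer principle [1, Chap. 5]: a first-order statement with parameters in a real closed field holds in that field if and only if it holds in any given real closed extension. In particular, a formula can be executed over every real closed extension of $\Re$.

**Proposition 3.1** *Suppose that $\phi_\mu$ is given by a formula and has a pointwise limit satisfying (1.2). Then, on some input, the formula performs at least $r$ even roots and tests in total.*

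**Proof.** Suppose not. Order $\mathbb Q^{r+1}$ lexicographically, and let $\gamma_0,\dots,\gamma_r$ be its unit vectors, with $\gamma_0$ the most significant. Put $\mathbb F=\Re((\mathbb Q^{r+1}))$ and $\mathbb F_0=\Re((\{0\}\times\mathbb Q^r))$. Fix a Jordan frame and execute the formula over $\mathbb F$ at

$$x=\sum_{i=1}^rT^{\gamma_i}f_i,\qquad y=0,\qquad \mu=T^{\gamma_0}.$$

By transfer, this execution has at most $r-1$ even roots and tests.

Let $\Gamma$ be the group generated by $\mathbb Z^{r+1}$ and the leading exponents of all nonzero roots computed. By (3.1), the whole execution takes place in $\Re((\Gamma))$. The group $\Gamma$ is free abelian of rank $r+1$. Hence the homomorphisms $\kappa:\Gamma\to\{\pm1\}$ form a vector space of dimension $r+1$ over the field with two elements. Require $\kappa$ to equal 1 at $\gamma_0$, at the leading exponent of each nonzero even root, and at the leading exponent of each nonzero tested number. These are at most $r$ linear conditions, so some nontrivial $\kappa$ satisfies them.

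The map $\hat\kappa:\sum a_\gamma T^\gamma\mapsto\sum\kappa(\gamma)a_\gamma T^\gamma$ is an automorphism of $\Re((\Gamma))$ that fixes $\Re$ and $\mu$. It commutes with odd roots, and it preserves the signs of the even roots and tested numbers in our execution. It therefore carries that execution, step by step, to the execution at $(\tilde x,0,\mu)$, where

$$\tilde x=\sum_{i=1}^r\kappa(\gamma_i)T^{\gamma_i}f_i .$$

If $\tilde x=x$, then $\hat\kappa$ fixes all computed numbers, so $\kappa$ equals 1 on the generators of $\Gamma$. This is excluded, and so $\tilde x$ has a negative spectral value.

Over $\Re$, condition (1.2) says that $\|\phi_\nu(a,0)\|^2$ tends to zero as $\nu\to0^+$ if $a\in\mathcal K$, and is eventually bounded away from zero otherwise. These are first-order statements, so they hold over $\mathbb F_0$. Hence there are positive $\delta,\nu_0\in\mathbb F_0$ such that

$$\|\phi_\nu(\tilde x,0)\|^2>2\delta>2\|\phi_\nu(x,0)\|^2\qquad\text{whenever }0<\nu<\nu_0 .$$

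This statement transfers to $\mathbb F$. There we may take $\nu=\mu$, since $\mu$ is smaller than every positive element of $\mathbb F_0$. But $\|\phi_\mu(\tilde x,0)\|^2=\hat\kappa(\|\phi_\mu(x,0)\|^2)$. These two nonnegative series therefore have the same leading term or both vanish, which is a contradiction. □

In view of (1.4), the functions of [8] use the least possible number of roots. No root can be saved by coupling different cones in a product, or by giving up differentiability. The next proposition shows that their limits cannot be retained for any other symmetric cone.

**Proposition 3.2** *There is a smoothing function that is given by a formula and has limit $\chi_0$ if and only if $\mathcal K$ is a product of SOCs. The same holds with $\psi_0$ in place of $\chi_0$.*

**Proof.** Sufficiency follows from (1.4). For necessity, suppose that $V$ contains the real symmetric $3\times3$ matrices and that a formula exists. Let $k\subset\Re$ be a finitely generated field containing the constants of the formula, the coefficients of the trace, and the coordinates of the standard basis of these matrices. Choose $\xi>0$ transcendental over $k$, and let

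$$x=\begin{bmatrix}\xi&1&0\\1&0&1\\0&1&0\end{bmatrix}.$$

Its characteristic polynomial $\lambda^3-2\lambda-\xi(\lambda^2-1)$ is linear in $\xi$ with coprime coefficients, and so is irreducible over $k(\xi)$. The matrix has positive trace and negative determinant, so it has exactly one negative eigenvalue $\lambda_-$. For either limit,

$$\operatorname{tr}\phi_0(x,0)=\operatorname{tr}(x-|x|)=2\lambda_- .$$

Let $\tilde k$ be the smallest subfield of $\Re$ that contains $k(\xi)$ and is closed under real roots. Execute the formula over $\Re((\mathbb Q))$ at $(x,0)$ with $\mu=T$. By (3.1), all computed series have coefficients in $\tilde k$. By transfer, $|\operatorname{tr}\phi_T(x,0)-2\lambda_-|$ is less than every positive real number. Thus $2\lambda_-$ is the constant coefficient of $\operatorname{tr}\phi_T(x,0)$, and $\lambda_-\in\tilde k$.

This contradicts the casus irreducibilis [10], which states that an irreducible cubic over a subfield of $\Re$ with three real zeros has no zero expressible by real radicals over that field. □

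## 4 A Smoothing Function with $r$ Square Roots

We now construct a smoothing function that attains the bound of Proposition 3.1. Fix $\eta\in(0,1)$ and put $\epsilon=\eta/(100r)$.

Call a constant $C\ge1$ *admissible* if it depends only on $n,r,\eta$ and $\log C$ is bounded by a universal polynomial in $n+\log(1/\eta)$. We write $a\lesssim b$ if $a\le Cb$ for an admissible $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. An induction of length at most $r$ that loses a fixed admissible factor at each step preserves admissibility.

For $x,y\in V$ and $\mu>0$, let $s=x+y$ and $z=x-y$, so that $\chi_0=s-|z|$. Define

$$q=s^2-z^2,\qquad A=s^2+z^2+\mu^2e,\qquad h=L_A^{-1}q,\qquad \rho=\mu^2+\langle q,h\rangle . \tag{4.1}$$

These are rational functions of $(x,y,\mu)$. Since $-A\preceq q\preceq A$, Property 2.1 gives

$$\|h\|_\infty\le1,\qquad 0\le\langle q,h\rangle=\langle A,h^2\rangle\le\rho . \tag{4.2}$$

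Let $\lambda_1,\dots,\lambda_r$ be the spectral values of $s$, and put

$$\omega=\sqrt\rho,\qquad m=\max\{0,-\lambda_1,\dots,-\lambda_r\},\qquad \Delta=\omega+m .$$

These three numbers and the $\lambda_i$ appear in the analysis, but the formula will not compute them.

**Lemma 4.1** *We have $\Delta\asymp\mu+\|\chi_0\|$.*

**Proof.** Put $\rho_0=\langle q,h\rangle$. We have $q=(s+|z|)\cdot\chi_0$ and $(s+|z|)^2\preceq2A$. Hence

$$\rho_0=\langle\chi_0,(s+|z|)\cdot h\rangle\le\|\chi_0\|\sqrt{2\rho_0}.$$

Also, $s\succeq\chi_0$ implies $m\le\|\chi_0\|$. This proves the upper bound on $\Delta$.

For the lower bound, let $a=|s|-|z|$, $b=|s|+|z|+\mu e$ and $g=L_b^{-1}a$. Then $\|g\|_\infty\le1$ and $A\preceq b^2+a^2$. By Property 2.1,

$$\langle A,g^2\rangle\le2\|b\cdot g\|^2+\|a\|^2=3\|a\|^2 .$$

Since $q=L_ba-\mu a$, the Cauchy-Schwarz inequality for the form defined by $L_A$ yields

$$\|a\|^2-\sqrt r\,\mu\|a\|\le\langle q,g\rangle=\langle L_Ah,g\rangle\le\sqrt{3\rho_0}\,\|a\| .$$

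Thus $\|a\|\lesssim\omega$. Finally, $\mu\le\omega$ and $\|\chi_0\|\le\|a\|+2\sqrt r\,m$. □

We next compute a number $t$ of order at most $\Delta$ for which $s+te\succeq\Delta e$. All the square roots are spent on this. Let $p_k$ be the $k$th elementary symmetric polynomial of $\lambda=(\lambda_1,\dots,\lambda_r)$, with $p_0=1$ and $p_{r+1}=0$. We need a quantitative form of Newton's inequalities.

**Lemma 4.2** *For $1\le k\le r$ and $\lambda\in\Re^r$,*

$$D_k(\lambda):=p_k^2-p_{k-1}p_{k+1}\ \ge\ \lambda_1^2\cdots\lambda_k^2/(k+1)!\,.$$

**Proof.** Put $D_0=1$, and let a superscript $(i)$ indicate that $\lambda_i$ is omitted. We claim that

$$kp_k^2-(k+1)p_{k-1}p_{k+1}=\sum_i\lambda_i^2D_{k-1}(\lambda^{(i)}).$$

For $k=1$ this is immediate. For $k\ge2$, the identity $jp_j=\sum_i\lambda_ip_{j-1}^{(i)}$ shows that the left-hand side equals $\sum_i\lambda_i(p^{(i)}_{k-1}p_k-p^{(i)}_kp_{k-1})$. Substituting $p_j=p_j^{(i)}+\lambda_ip^{(i)}_{j-1}$ proves the claim. By induction on $k$, every summand is nonnegative, so $(k+1)D_k(\lambda)\ge\lambda_1^2D_{k-1}(\lambda^{(1)})$. □

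Let $Q_k$ be the $k$th elementary symmetric polynomial of the numbers $\lambda_i^2+\rho$. Set $p_{-1}=G_{-1}=G_0=1$ and $U_{r+1}=0$, and define

$$G_k=p_k^2+\rho\,Q_{k-1},\qquad U_k=\sqrt{G_{k-2}\,(G_k+U_{k+1})}-p_{k-2}\,p_k,\qquad k=r,\dots,1 . \tag{4.3}$$

By backward induction, all radicands and all of $U_1,\dots,U_r$ are positive.

**Lemma 4.3** *There is an admissible constant $C_t$ such that $t=C_tU_1$, viewed as a function of $\lambda\in\Re^r$ and $\omega>0$, has the following properties.*

(a) *$t\lesssim\Delta$.*

(b) *If $|d\lambda_i|\le|\lambda_i|+\Delta$ for all $i$ and $|d\omega|\le\Delta$, then $|dt|\lesssim\Delta$.*

(c) *$\lambda_i+t\ge\Delta$ for all $i$.*

**Proof.** Let $\sigma_i=(\lambda_i^2+\rho)^{1/2}$, numbered so that $\sigma_1\ge\dots\ge\sigma_r$. For $1\le k\le r$, put

$$\pi_k=\sigma_1\cdots\sigma_k,\qquad b_k=\sqrt{\rho Q_{k-1}},\qquad g_k=\sqrt{G_k},\qquad R_k=\sqrt{G_k+U_{k+1}} .$$

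For $k=-1,0$, put $\pi_k=g_k=1$ and $b_k=0$. For $k\ge1$ we have $b_k\asymp\omega\pi_{k-1}$ and $|p_k|\le g_k\lesssim\pi_k$. We first show that

$$R_k\asymp\pi_k,\qquad k=1,\dots,r. \tag{4.4}$$

The upper bound follows by backward induction from $U_{k+1}\le2g_{k-1}R_{k+1}$ and $\pi_{k-1}\pi_{k+1}\le\pi_k^2$. For the lower bound, $U_{k+1}\ge-p_{k-1}p_{k+1}$ and Lemma 4.2 give

$$R_k^2\ge\lambda_1^2\cdots\lambda_k^2/(k+1)!+\rho\,\pi_{k-1}^2 .$$

The first term is $\gtrsim\pi_k^2$ if $|\lambda_k|\ge\omega$, and the second is at least $\pi_k^2/2$ otherwise.

(a) Call $k$ *large* if $\sigma_k\ge2^{2r+2}\Delta$. In that case $|\lambda_i|\ge\sigma_i/2>m$ for $i\le k$, so these $\lambda_i$ are positive. Every negative monomial of $p_k$ is at least $-m\pi_{k-1}$. Hence

$$p_k\ge2^{-r}\pi_k-2^rm\pi_{k-1}\ge2^{-r-1}\pi_k,$$

and likewise $p_{k-2}\ge2^{-r-1}\pi_{k-2}$. For large $k$ we use the expression

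$$U_k=\frac{g_{k-2}^2(b_k^2+U_{k+1})+b_{k-2}^2\,p_k^2}{g_{k-2}R_k+p_{k-2}p_k}, \tag{4.5}$$

whose denominator is $\asymp\pi_{k-2}\pi_k$. We prove by backward induction that

$$U_k\lesssim\Delta\,\pi_{k-2}\pi_{k-1}. \tag{4.6}$$

If $k$ is not large, this follows from $U_k\lesssim\pi_{k-2}\pi_k$ and $\sigma_k\lesssim\Delta$. If $k$ is large, then $\Delta\pi_{k-1}\le\pi_k$. Also $\pi_{k-3}\pi_k\le\pi_{k-2}\pi_{k-1}$ for $k\ge3$. The numerator of (4.5) is therefore $\lesssim\Delta\pi_{k-2}^2\pi_{k-1}\pi_k$, and (4.6) follows. The case $k=1$ gives (a).

(b) Put $\kappa_k=1+\Delta/\sigma_k$, which is nondecreasing in $k$. Differentiating monomials gives $|dp_k|\lesssim\kappa_k\pi_k$. The number $b_k$ is the Euclidean norm of the vector of products $\omega\prod_{i\in I}\sigma_i$ with $|I|=k-1$. Since $|d\sigma_i|\le\sigma_i+2\Delta$ and $\omega\le\min\{\sigma_i,\Delta\}$, we obtain $|db_k|\lesssim\Delta\pi_{k-1}$. Hence $|dg_k|\lesssim\kappa_k\pi_k$. We prove by backward induction that

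$$|dU_k|\lesssim\Delta\,\pi_{k-2}\pi_{k-1}. \tag{4.7}$$

The bound for $k+1$ and (4.4) give $|dR_k|\lesssim\kappa_k\pi_k$, and so

$$|d(g_{k-2}R_k\pm p_{k-2}p_k)|\lesssim\kappa_k\pi_{k-2}\pi_k=(\sigma_k+\Delta)\pi_{k-2}\pi_{k-1}.$$

This proves (4.7) when $k$ is not large. When $k$ is large, $\kappa_k\le2$, so the derivative of the denominator of (4.5) is $\lesssim\pi_{k-2}\pi_k$ in absolute value. By the inequalities used in (a), the derivative of the numerator is $\lesssim\Delta\pi_{k-2}^2\pi_{k-1}\pi_k$ in absolute value. The quotient rule and (4.6) give (4.7). Each step is affine in the constant for $dU_{k+1}$, so the constants remain admissible.

(c) Put $u_k=U_k/(\pi_{k-2}\pi_{k-1})$. By (4.4), choose $\gamma\in(0,1]$ with $1/\gamma$ admissible and $R_k\ge2\gamma\pi_k$ for all $k$. We claim that, for some admissible $C_1$,

$$p_{k-2}\ge\gamma\pi_{k-2},\quad C_1u_k\le\sigma_k\quad\Longrightarrow\quad p_k\ge\gamma\pi_k,\quad u_{k+1}+\rho/\sigma_k\le C_1u_k . \tag{4.8}$$

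Indeed, $U_k\ge p_{k-2}(R_k-p_k)$ gives $R_k-p_k\le\pi_{k-1}u_k/\gamma$. This yields the first conclusion if $C_1\ge\gamma^{-2}$. The second follows from (4.4) and

$$\rho\pi_{k-1}^2+\pi_{k-1}\pi_ku_{k+1}\le R_k^2-p_k^2\le2R_k\pi_{k-1}u_k/\gamma .$$

Let $M=C_1^ru_1$, and let $j$ be the number of indices $i$ with $\sigma_i\ge M$. Applying (4.8) for $k=1,\dots,j$ gives $p_k\ge\gamma\pi_k$ and $\rho/\sigma_k\le M$ for these $k$. For $k>j$ we have $|p_k|\le2^r\pi_jM^{k-j}$. Thus, for $\xi\ge2^{r+2}M/\gamma$,

$$\prod_i(\xi+\lambda_i)=\sum_{k=0}^rp_k\xi^{r-k}\ge\pi_j\xi^{r-j}\Big(\gamma-2^r\sum_{l\ge1}(M/\xi)^l\Big)>0 .$$

It follows that $m\lesssim M$. Moreover, $\rho/\sigma_r\le M$. This was shown above if $j=r$, and otherwise $\rho/\sigma_r\le\sigma_r<M$. Hence, for every $i$,

$$\Delta\le\sigma_i+m\le|\lambda_i|+\rho/\sigma_i+m\le\lambda_i+3m+M .$$

Since $3m+M\lesssim u_1=U_1$, an admissible $C_t$ gives (c). □

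We now describe the function that the formula will approximate. Let $S_\alpha=(z^2+\alpha^2e)^{1/2}$, so that $\chi_\alpha=s-S_\alpha$. The map $\alpha\mapsto S_\alpha$ is Lipschitz continuous with modulus $\sqrt r$. Since $\epsilon\sqrt r\le1/100$, the equation

$$\tau=\big(\mu^2+\epsilon^2\|s-S_\tau\|^2\big)^{1/2} \tag{4.9}$$

has a unique solution $\tau\ge\mu$. By the implicit function theorem, $\tau$ is smooth in $(x,y,\mu)$. Put

$$w=S_\tau,\qquad c=s-w .$$

From (4.9) we obtain

$$\|c\|\le\tau/\epsilon,\qquad\|c-\chi_0\|\le\sqrt r\,\tau,\qquad\mu\le\tau\le2(\mu+\epsilon\|\chi_0\|). \tag{4.10}$$

Lemma 4.1 then gives $\tau\asymp\Delta$, and Lemma 4.3 gives $m\le t\lesssim\Delta$. Hence there is an admissible $C_\theta$ such that

$$\theta_0:=(\rho+t^2)/C_\theta\quad\text{satisfies}\quad\tau^2\lesssim\theta_0\le\tau^2 . \tag{4.11}$$

Fix an integer $N\ge1$. For $\theta>0$, define $H(\theta)=W_N$, where

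$$W_0=s+te,\qquad W_{k+1}=\tfrac12L_{W_k}^{-1}\big(W_k^2+z^2+\theta e\big). \tag{4.12}$$

Our smoothing function is

$$\phi_\mu(x,y)=s-H(\theta_N),\qquad\text{where}\quad\theta_{j+1}=\mu^2+\epsilon^2\|s-H(\theta_j)\|^2,\quad j=0,\dots,N-1 . \tag{4.13}$$

**Proposition 4.1** *The function (4.13) is well defined, real analytic and positively homogeneous of degree one in $(x,y,\mu)$ for $\mu>0$. It has a formula with exactly $r$ square roots, no other roots, no tests, and $O((N^2+r)n^3)$ arithmetic operations.*

**Proof.** By Lemma 4.3(c), $W_0\succeq\Delta e\succ0$. Let $S=S_{\sqrt\theta}$ and $E_k=W_k-S$. Then (4.12) is equivalent to

$$2L_{W_k}E_{k+1}=E_k^2 . \tag{4.14}$$

By Property 2.1 and induction, $E_k\succeq0$ and $W_k\succeq S\succ0$ for $k\ge1$. Thus all linear systems in (4.1) and (4.12) are symmetric positive definite. Gaussian elimination solves each in $O(n^3)$ operations, without pivoting or roots.

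A Jordan product costs $O(n^3)$ operations. Newton's identities give $p_k$ and $Q_k$ from the traces of the powers of $s$ and of $s^2+\rho e$. The only roots are therefore those in (4.3). All divisors are nonzero and all radicands are positive, which gives analyticity. Finally, $\rho$ and $\theta_j$ have degree 2, $U_k$ has degree $2k-2$ for $k\ge2$, and $U_1$ and $W_k$ have degree 1. □

## 5 Differential and Lipschitzian Properties

In this section we show that a single value of $N$ makes $\phi_\mu$ close to $c$, together with its derivative, at all points. By homogeneity, it suffices to work at a point $(x,y,\mu)$ where $\tau=1$. At such a point $\Delta\asymp1$ and $\|c\|\lesssim1$.

Write $z=\sum z_if_i$ and $w=\sum w_if_i$, where $w_i=(z_i^2+1)^{1/2}\ge1$. For $a\in V$ with Peirce components $a_{ij}$, define

$$\|a\|_+^2=\sum_{i\le j}w_iw_j\|a_{ij}\|^2,\qquad\|a\|_-^2=\sum_{i\le j}\frac{\|a_{ij}\|^2}{w_iw_j}.$$

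Then $\|a\|_-\le\|a\|\le\|a\|_+$ and $|\langle a,b\rangle|\le\|a\|_-\|b\|_+$. The map $B=L_w^{-1}L_z$ acts on $V_{ij}$ as multiplication by

$$\beta_{ij}=(z_i+z_j)/(w_i+w_j)\in(-1,1).$$

Differentiating $w^2=z^2+\tau^2e$ and (4.9) gives

$$ds=B\,dz+dc+w^{-1}d\tau,\qquad|d\tau|\le|d\mu|+\epsilon\|dc\| . \tag{5.1}$$

Consequently, $\|dz\|_-+\|dc\|+|d\mu|$ is a norm on the directions $(dx,dy,d\mu)$. We call a direction *short* if this norm is at most 1. A short direction can have arbitrarily large Euclidean length, so the next lemma is stronger than Lipschitz continuity.

**Lemma 5.1** *In every short direction, $|d\omega|\lesssim1$ and $|dt|\lesssim1$.*

**Proof.** From (4.1),

$$d\rho=2\mu\,d\mu+2\langle dq,h\rangle-\langle dA,h^2\rangle . \tag{5.2}$$

By (4.2) and Property 2.1, $\|s\cdot h^k\|\le\omega$ and $\|z\cdot h^k\|\le\omega$ for $k=1,2$. Also $\mu\le\omega$. Hence, in every direction,

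$$|d\omega|\lesssim\|ds\|+\|dz\|+|d\mu| . \tag{5.3}$$

Write directions in the coordinates $(ds,dz,d\mu)$. By (5.1), a short direction is the sum of $(dc+w^{-1}d\tau,0,d\mu)$, which is covered by (5.3), and at most $r^2$ directions

$$(\beta_{ij}a,\ a,\ 0),\qquad a\in V_{ij},\quad\|a\|\le\sqrt{w_iw_j}.$$

Consider one of these, with $|z_i|\ge|z_j|$. If $|z_i|\le1$, then (5.3) again suffices. Suppose therefore that $|z_i|>1$, so that $\|a\|\le\sqrt2|z_i|$.

First suppose that $|z_i-z_j|\ge|z_i|/2$. The derivation $D=4[L_a,L_{f_i}]/(z_i-z_j)$ has norm $\lesssim1$, and

$$Dz=a,\qquad Dw=\frac{w_i-w_j}{z_i-z_j}\,a=\beta_{ij}a .$$

The function $\omega$ is invariant under automorphisms, so its derivative vanishes along $(Ds,Dz,0)=(\beta_{ij}a+Dc,a,0)$. Our direction differs from this one by $(-Dc,0,0)$, which is covered by (5.3).

Next suppose that $|z_i-z_j|<|z_i|/2$, so that $|z_j|>|z_i|/2$. Since $\beta_{ij}\,w\cdot a=z\cdot a$, equation (5.2) becomes

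$$d\rho=2\beta_{ij}\langle c,a\cdot(2h-h^2)\rangle-2(z_i+z_j)\langle a,h^2\rangle .$$

Let $f=f_i+f_j$ if $i\ne j$, and $f=f_i$ otherwise. The element $a$ lies in a subalgebra with identity $f$, so $\pm a\preceq\|a\|f$ and $a^2\preceq\|a\|^2f$. Also $z_i^2f\preceq4A$. By (4.2) and Property 2.1,

$$|z_i|\,|\langle a,h^2\rangle|\lesssim\rho,\qquad\|a\cdot h^k\|^2\le\langle a^2,h^2\rangle\lesssim\rho\quad(k=1,2).$$

Thus $|d\rho|\lesssim\omega+\omega^2\lesssim\omega$. This completes the proof that $|d\omega|\lesssim1$.

For $t$, note that (5.1) gives $\|ds\|_-\lesssim1$. We can write $ds=P_{w^{1/2}}b$ with $\|b\|=\|ds\|_-$, so $\pm ds\preceq\|ds\|_-\,w$. Let $s=\sum\lambda_i\tilde f_i$ be a spectral factorization, and set $d\lambda_i=\langle ds,\tilde f_i\rangle$. Then

$$|d\lambda_i|\lesssim\langle w,\tilde f_i\rangle\le|\lambda_i|+\|c\|\lesssim|\lambda_i|+\Delta .$$

The number $t$ is a smooth function of $\omega$ and the power sums $\operatorname{tr}s^k$. Moreover, $d\operatorname{tr}s^k=k\sum_i\lambda_i^{k-1}d\lambda_i$, even if some spectral values coincide. Hence Lemma 4.3(b) applies, after scaling the direction by an admissible factor. □

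For the next two proofs, fix a short direction. For a smooth scalar function $\alpha$ and a smooth $V$-valued function $E$ of $(x,y,\mu)$, write

$$\delta(\alpha)=|\alpha-\tau|+|d(\alpha-\tau)|,\qquad[E]=\|E\|+\|dE\|_+ .$$

**Lemma 5.2** *Let $C_*$ be a fixed admissible constant. If $1/C_*\le\alpha\le2$ and $\delta(\alpha)\le C_*$, then*

$$[S_\alpha-w]\le5\sqrt r\,\delta(\alpha),\qquad[H(\alpha^2)-S_\alpha]\lesssim2^{-N}.$$

**Proof.** Write $S=S_\alpha=\sum\hat w_if_i$. Then $\hat w_i\asymp w_i$ and $\|S-w\|\le\sqrt r|\alpha-1|$. Moreover,

$$d(S-w)=(L_S^{-1}-L_w^{-1})L_z\,dz+\alpha S^{-1}d(\alpha-\tau)+(\alpha S^{-1}-w^{-1})\,d\tau .$$

Since $|\hat w_i-w_i|\le3|\alpha-1|/w_i$, the operator in the first term acts on $V_{ij}$ by a factor of absolute value at most $3|\alpha-1|/(w_iw_j)$. Also, $\alpha w_i/\hat w_i$ lies between 1 and $\alpha$. The three terms therefore have $\|\cdot\|_+$-norms at most

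$$3|\alpha-1|,\qquad2\sqrt r\,|d(\alpha-\tau)|,\qquad\sqrt r\,|\alpha-1| .$$

This proves the first assertion. We also have $\|dS\|_-\le\|dz\|_-+\sqrt r|d\alpha|\lesssim1$.

Let $W_k$ be given by (4.12) with $\theta=\alpha^2$, and let $E_k=W_k-S$. Since $E_0=c+te+w-S$, Lemma 5.1 and the first assertion give $\|E_0\|+\|dE_0\|\lesssim1$. We have $W_0\succeq\Delta e$ and $W_k\succeq\alpha e$ for $k\ge1$, so $\|L_{W_k}^{-1}\|\lesssim1$ uniformly in $k$. In particular, $\|E_1\|\lesssim1$ by (4.14). For $k\ge1$ we have $0\preceq E_k\preceq W_k$, so Property 2.1 gives $\operatorname{tr}E_{k+1}\le\frac12\operatorname{tr}E_k$. Hence

$$\|E_k\|\lesssim2^{-k}. \tag{5.4}$$

To pass to the weighted norm, we use three estimates, valid for all $a,b\in V$ and uniformly in $k$:

$$\|L_S^{-1}a\|_+\lesssim\|a\|,\qquad\|L_S^{-1}(a\cdot b)\|_+\lesssim\|a\|_-\|b\|_+,\qquad\|L_{W_k}^{-1}a\|_+\lesssim\|L_S^{-1}a\|_+ . \tag{5.5}$$

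The first holds because $\sqrt{w_iw_j}\lesssim\hat w_i+\hat w_j$.

For the second, by (2.1) it suffices to take $a\in V_{ij}$ and $b\in V_{jl}$. Then $\|a\|_-\|b\|_+=\sqrt{w_l/w_i}\,\|a\|\|b\|$. If $i=l$, the first estimate applies. If $i\ne l$, then $a\cdot b\in V_{il}$, and we use $\sqrt{w_iw_l}/(w_i+w_l)\le\sqrt{w_l/w_i}$.

For the third, let $X=L_{W_k}^{-1}a$ and $Y=L_S^{-1}a$. The identity $X=Y-L_{W_k}^{-1}(E_k\cdot Y)$ gives $\|X\|\lesssim\|Y\|$. The identity $X=Y-L_S^{-1}(E_k\cdot X)$ and the first estimate then give $\|X\|_+\lesssim\|Y\|_+$.

Now (4.14), (5.4) and (5.5) yield $\|E_{k+1}\|_+\lesssim2^{-k}$. Differentiating (4.14), we obtain

$$L_{W_k}\,dE_{k+1}=(E_k-E_{k+1})\cdot dE_k-dS\cdot E_{k+1}.$$

By (5.5), there is an admissible $C$, independent of $k$, such that

$$\|dE_{k+1}\|_+\le C2^{-k}(1+\|dE_k\|). \tag{5.6}$$

Thus $1+\|dE_k\|\le(1+\|dE_0\|)\prod_{j\ge0}(1+C2^{-j})$. The product is at most $8(2C)^{1+\log_2C}$, which is admissible. Substituting this bound into (5.6) gives $\|dE_N\|_+\lesssim2^{-N}$. □

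**Lemma 5.3** *There is an integer $N$, bounded by a universal polynomial in $n+\log(1/\eta)$, such that at every point with $\tau=1$ and in every direction,*

$$\|\phi_\mu-c\|\le\epsilon,\qquad\|d(\phi_\mu-c)\|_+\le\epsilon\big(\|dz\|_-+\|dc\|+|d\mu|\big). \tag{5.7}$$

**Proof.** Let $\alpha_j=\sqrt{\theta_j}$ and $c_j=s-H(\theta_j)$. By (4.11) and Lemma 5.1, $\alpha_0$ satisfies the hypotheses of Lemma 5.2 for some admissible $C_*\ge2$. Let $\nu=C2^{-N}$ be the bound in the second assertion of that lemma, and take $N$ large enough that $\nu\le1$. If $\alpha_j$ satisfies the same hypotheses, then

$$\|c_j-c\|\le\sqrt r+\nu,\qquad[c_j-c]\le5\sqrt r\,\delta(\alpha_j)+\nu . \tag{5.8}$$

The numbers $\alpha_{j+1}$ and $\tau=1$ are the norms of $(\mu,\epsilon c_j)$ and $(\mu,\epsilon c)$. The corresponding unit vectors differ by at most $2\epsilon\|c_j-c\|$, and $\|(d\mu,\epsilon\,dc)\|\le1$. Hence

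$$|\alpha_{j+1}-1|\le\epsilon\|c_j-c\|\le\tfrac12,\qquad\delta(\alpha_{j+1})\le3\epsilon[c_j-c]\le\tfrac14\big(\delta(\alpha_j)+\nu\big).$$

By induction, the hypotheses hold for all $j$ with the same $C_*$, and $\delta(\alpha_N)\le4^{-N}C_*+\nu$. Then (5.8) gives $[\phi_\mu-c]\lesssim2^{-N}$, which is at most $\epsilon$ for some $N$ of the stated size. This proves (5.7) for short directions, and the general case follows by scaling. □

From now on, $N$ is the integer of Lemma 5.3. The formula in Proposition 4.1 then has size polynomial in $n+\log(1/\eta)$.

**Proposition 5.1** *Let $\phi_\mu$ be given by (4.13). Then the following hold for all $x,y\in V$.*

(a) *For $\mu>0$, we have $\|\phi_\mu'(x,y)-\chi_\tau'(x,y)\|\le\eta$, where $\tau$ is given by (4.9) and is held fixed in the derivative. In particular, $\phi_\mu$ is Lipschitz continuous with modulus 3.*

(b) *For $\mu,\nu>0$, we have $\|\phi_\mu(x,y)-\phi_\nu(x,y)\|\le2\sqrt r\,|\mu-\nu|$.*

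(c) *The limit $\phi_0$ exists, and $\|\phi_0(x,y)-\chi_0(x,y)\|\le\eta\|\chi_0(x,y)\|$. Hence $\phi_\mu$ is a smoothing function.*

**Proof.** Derivatives are homogeneous of degree zero, so we may estimate them at points with $\tau=1$. The derivative of $\chi_\tau$ with $\tau$ fixed is $g=ds-B\,dz$, and $\|g\|\le2\|(dx,dy)\|$. By (5.1),

$$\|dc-g\|\le\sqrt r\,|d\mu|+\epsilon\sqrt r\,\|dc\| .$$

(a) If $d\mu=0$ and $\|(dx,dy)\|=1$, then $\|dc\|\le3$ and $\|dz\|_-\le2$. Thus (5.7) gives $\|d\phi_\mu-g\|\le3\epsilon\sqrt r+5\epsilon\le\eta$.

(b) If $dx=dy=0$ and $d\mu=1$, then $\|dc\|\le\sqrt r/0.99$. Thus (5.7) gives $\|d\phi_\mu\|\le(1+\epsilon)\|dc\|+\epsilon\le2\sqrt r$.

(c) The limit exists by (b). By (5.7), homogeneity and (4.10),

$$\|\phi_\mu-\chi_0\|\le(\epsilon+\sqrt r)\tau\le4\sqrt r\,(\mu+\epsilon\|\chi_0\|).$$

Letting $\mu\to0^+$ proves the inequality. Since $\eta<1$, the functions $\phi_0$ and $\chi_0$ have the same zeros. These are the complementary pairs, because $\mathcal K$ is self-dual. □

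The order bounds of [8, Proposition 5.1] can also be arranged, with a different constant. The function $\tilde\phi_\mu=\phi_\mu-3\sqrt r\,\mu e$ has the same limit, Jacobian and number of roots as $\phi_\mu$. By (b), it satisfies $5\sqrt r(\mu-\nu)e\succeq\tilde\phi_\nu-\tilde\phi_\mu\succ0$ for $\mu>\nu\ge0$.

## 6 Application to Monotone Complementarity Problems

We now use the weighted estimate (5.7) to show that the Newton direction is well defined. The key point is a sign condition on the null space of $\phi_\mu'$.

**Proposition 6.1** *Let $\phi_\mu$ be given by (4.13). For any $x,y\in V$ and $\mu>0$,*

$$\phi_\mu'(x,y)(u,v)=0,\quad(u,v)\ne0\quad\Longrightarrow\quad\langle u,v\rangle<0 .$$

**Proof.** We may assume $\tau=1$. Writing $z_i=\sinh\xi_i$, we have $\beta_{ij}=\tanh((\xi_i+\xi_j)/2)$. Since $1+z_iz_j\le w_iw_j$,

$$1-\beta_{ij}^2=\frac2{1+w_iw_j+z_iz_j}\ge\frac1{w_iw_j}.$$

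Therefore

$$\|Ba\|^2\le\|a\|^2-\|a\|_-^2\qquad\forall a\in V. \tag{6.1}$$

Take the direction $(dx,dy,d\mu)=(u,v,0)$, in which $d\phi_\mu=0$. By (5.7), $\|dc\|_+\le\epsilon(\|dz\|_-+\|dc\|_+)$, so $\|dc\|_+\le2\epsilon\|dz\|_-$. Since $\|w^{-1}\|_+=\sqrt r$, equation (5.1) gives $ds=B\,dz+g$ with

$$\|g\|_+\le(1+\epsilon\sqrt r)\|dc\|_+\le3\epsilon\|dz\|_- .$$

If $dz=0$, then $ds=0$ and $(u,v)=0$. Thus $dz\ne0$. Using (6.1) and $\|B\,dz\|_-\le\|dz\|_-$, we obtain

$$\begin{aligned}4\langle u,v\rangle=\|ds\|^2-\|dz\|^2&\le-\|dz\|_-^2+2\|dz\|_-\|g\|_++\|g\|_+^2\\&\le(-1+6\epsilon+9\epsilon^2)\|dz\|_-^2<0 .\end{aligned}$$

□

The rank and monotonicity assumptions of [8, (6.2), (6.3)] are

$$\operatorname{rank}F_\zeta'(x,y,\zeta)=\ell, \tag{6.2}$$

$$F'(x,y,\zeta)(u,v,\xi)=0\quad\Longrightarrow\quad\langle u,v\rangle\ge0 . \tag{6.3}$$

They hold everywhere, for example, when $\ell=0$ and $F(x,y)=F_0(x)-y$ with $F_0$ monotone.

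**Proposition 6.2** *Let $\phi_\mu$ be given by (4.13). For each $\mu>0$ and each $(x,y,\zeta)$ satisfying (6.2) and (6.3), the Jacobian of (1.3) is invertible.*

**Proof.** Let $(u,v,\xi)$ lie in the null space of this square matrix. Then $\langle u,v\rangle\ge0$ by (6.3), so $u=v=0$ by Proposition 6.1. Assumption (6.2) then gives $\xi=0$. □

The Euclidean inner product used in [8] differs from the trace inner product by a positive factor on each simple factor of $V$. To allow such factors in (6.3), apply the construction to each simple factor separately. The total number of square roots is still $r$, and Proposition 6.1 holds in each block.

Thus, for every symmetric cone, the least number of roots in a test-free formula for a smoothing function equals the rank. Requiring analyticity, global Lipschitz continuity, polynomial size and invertible Newton matrices under (6.2) and (6.3) does not increase this number. The limit can be kept within any relative error $\eta>0$ of $\chi_0$, whereas $\eta=0$ is possible only for products of SOCs.
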